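# Safe and Unsafe Averaging Windows for Joint Power Control and Base Station Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**—When power control (PC) runs in parallel with base station assignment, each user selects a base station from time-averaged interference measurements, while its power follows the current measurement. This paper determines which averaging windows make this procedure converge in every feasible network, for every step size. For exact measurements and windows of finite mean, they are precisely the renewal sequences. Any other window causes exponential divergence in some feasible static network at unit step size.

Small steps do not remove the obstruction. Suppose that the reciprocal of the Laplace transform of a window density is not a Bernstein function. Once the product of step size and window length is large enough, the powers diverge in some feasible static network in which some users apply this window and the rest do not average. The sliding rectangular window is an example. For unbiased noisy measurements and decreasing step sizes, probability one convergence is proved for the exponentially averaged algorithm of Luo, Ulukus, and Ephremides, with no separation of time scales.

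**Index Terms**—Base station assignment, Bernstein functions, renewal sequences, stochastic power control.

## I. INTRODUCTION

A wireless network can save power by choosing base stations together with transmit powers. If each user repeatedly selects the base station that currently requires the least power, the powers converge to the smallest feasible vector [2], [3]. Yates [4] placed this result in the framework of standard interference functions. PC with noisy measurements was studied in [5], and a general stochastic framework was given by Luo, Ulukus, and Ephremides [1].

As observed in [1], the minimum of several noisy measurements is biased, so base stations should be compared through averages. The convergence theory of [1] covers averages over growing blocks, during which the powers are frozen. The practical version [1, (56)–(60)] instead uses a running exponential average, with length inversely proportional to the step size. It was supported by simulation only. Since this average evolves on the same time scale as the powers, the selection need not track the best base station. The asynchronous theory of [4] does not apply either: old data select the base station, new data set the power, and the resulting update is not monotone.

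The exponential average looks like a computational convenience, and a sliding block average looks equally reasonable. In this paper, we ask whether the shape of the window matters. We have not found this question in the literature. We obtain the following answers, the first three for exact measurements.

1. If every window is a renewal sequence, the powers converge to the optimum. Users may have different windows and step sizes, and the choice may also be a receiver filter.
2. Every other window diverges in a feasible static network at unit step size. If the gains may have an arbitrarily small periodic ripple, it diverges at every step size.
3. For long windows with a given density, the dichotomy persists in static networks at every step size, provided that users who do not average may also be present.
4. The noisy parallel algorithm of [1] converges with probability one under the usual step-size conditions, for nonincreasing steps and any value of its time-scale constant.

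The positive results use a weighted form of the "be the leader" inequality of online learning [6]. Kash *et al.* [7] combine value iteration with no-regret learners, and prove convergence of averaged iterates under a two-sided regret bound. Greedy choice from exponential averages also occurs in optimistic policy iteration [8], [9]. These works do not characterize windows. Sliding windows are known to incur linear regret against an external adversary [10], [11]. A static network has no such adversary, and its damped power loops must generate the harmful signal themselves. Showing that they can is our main task. The link we use between minimum principles and resolvents is classical in potential theory [12], and a related sign condition appears in the multipliers of Zames and Falb [13].

Section II defines the algorithms. Section III presents the results, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

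## II. WINDOWED PC ALGORITHMS

There are $K$ users, and user $i$ has a set $X_i$ of choices. Under choice $x$, the power it needs to meet its signal-to-interference ratio target is

$$J_i(\boldsymbol p,x)=\boldsymbol f_i(x)^T\boldsymbol p+\sigma_i(x),\qquad \boldsymbol f_i(x)\ge \boldsymbol 0,\quad \sigma_i(x)>0. \tag{1}$$

We assume that $I_i(\boldsymbol p)=\min_x J_i(\boldsymbol p,x)$ is attained for all $\boldsymbol p\ge\boldsymbol 0$. The choice may be a base station, a linear filter, or a vector of combining weights. The function $\boldsymbol I$ is concave and standard. The network is *feasible* if $\boldsymbol p\ge\boldsymbol I(\boldsymbol p)$ for some $\boldsymbol p\ge\boldsymbol 0$. The smallest such vector $\boldsymbol p^*$ then satisfies $\boldsymbol p^*=\boldsymbol I(\boldsymbol p^*)$ [4].

*Definition 1:* A *window* is a probability distribution $w=(w_k)_{k\ge0}$ with finite mean $\bar w$. We write $(w*u)(n)=\sum_k w_ku(n-k)$. The window $\delta_0$, with $w_0=1$, means no averaging.

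Given windows $w^{i}$ and step sizes $\alpha_i\in(0,1]$, the *windowed PC algorithm* is

$$x_i(n)\in\arg\min_{x\in X_i}\sum_{k\ge0}w^i_k\,J_i(\boldsymbol p(n-k),x), \tag{2}$$

$$p_i(n+1)=(1-\alpha_i)p_i(n)+\alpha_iJ_i(\boldsymbol p(n),x_i(n)). \tag{3}$$

It starts from a bounded nonnegative history $(\boldsymbol p(n))_{n\le0}$, and ties are broken arbitrarily. Networks are static unless stated otherwise. When gains vary with time, each $J_i$ in (2) and (3) uses the gains of its own time slot.

*Definition 2:* A window is a *renewal window* if $w_0>0$ and there are $a_1,a_2,\ldots\ge0$ with

$$w_k=\sum_{j=1}^k a_jw_{k-j},\qquad k\ge1. \tag{4}$$

Equivalently, $w_0/\sum_k w_kz^k=1-\sum_j a_jz^j$ with all $a_j\ge0$. Summing (4) with weights $1$ and $k$ gives $\sum_j a_j=1-w_0$ and $\sum_j ja_j=w_0\bar w$.

*Definition 3:* The algorithm *diverges* if all powers grow exponentially from a nonempty set of histories that is relatively open in the supremum norm.

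## III. CONVERGENCE AND DIVERGENCE OF WINDOWED PC ALGORITHMS

### A. Convergence for Renewal Windows

We first show that selection through a renewal window is never much worse than a fixed choice.

*Lemma 1:* Let $w$ be a renewal window. Let $\ell_n(x)\ge0$ be bounded over $n\le0$ for each $x$. For $n\ge0$, let $x(n)$ minimize $\chi_n(x)=\sum_kw_k\ell_{n-k}(x)$. Then, for every $x^\circ$ and $N\ge0$,

$$\sum_{n=0}^N\big[\ell_n(x(n))-\ell_n(x^\circ)\big]\le\bar w\sup_{n<0}\ell_n(x^\circ). \tag{5}$$

*Proof:* By (4), $\chi_n=w_0\ell_n+\sum_ja_j\chi_{n-j}$. Put $S(n)=\chi_n(x^\circ)-\inf_x\chi_n(x)\ge0$. Evaluating the recursion at $x^\circ$ and at $x(n)$ gives

$$w_0\big[\ell_n(x(n))-\ell_n(x^\circ)\big]\le-S(n)+\sum_ja_jS(n-j).$$

Sum over $0\le n\le N$. Since $\sum_j a_j\le1$, the terms of $S$ with nonnegative arguments have a nonpositive total. The other terms total at most $\sum_jja_j\sup_{n<0}S(n)$. Finally, $S(n)\le\chi_n(x^\circ)$. □

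*Theorem 1:* Suppose every user has a renewal window. Let the step sizes and the history be arbitrary.

(a) In a feasible static network, $\sum_{n\ge0}\|\boldsymbol p(n)-\boldsymbol p^*\|<\infty$. In particular, $\boldsymbol p(n)\to\boldsymbol p^*$.

(b) Let the coefficients of each choice vary boundedly with time. Suppose there are choices $x_i^\circ$ with constant coefficients, $J_i(\boldsymbol p,x_i^\circ)=(F\boldsymbol p+\boldsymbol\sigma)_i$, where $F$ has spectral radius less than one. Put $\boldsymbol p^\circ=(\mathrm{Id}-F)^{-1}\boldsymbol\sigma$. Then $\sum_{n<N}(\boldsymbol p(n)-\boldsymbol p^\circ)$ is bounded above, uniformly in $N$.

*Proof:* For (b), let $\boldsymbol e=\boldsymbol p-\boldsymbol p^\circ$, and let $\Delta_i(n)$ be the summand of (5) for user $i$. Summing (3) gives

$$\Big[(\mathrm{Id}-F)\sum_{n<N}\boldsymbol e(n)\Big]_i=\sum_{n<N}\Delta_i(n)+\frac{p_i(0)-p_i(N)}{\alpha_i}.$$

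The right side is bounded above by Lemma 1. Multiplying by $(\mathrm{Id}-F)^{-1}\ge0$ proves (b).

For (a), take $x_i^\circ$ optimal at $\boldsymbol p^*$. Then $F\boldsymbol p^*<\boldsymbol p^*$, so (b) applies with $\boldsymbol p^\circ=\boldsymbol p^*$. Let $\delta=\min_iI_i(\boldsymbol 0)/p_i^*\in(0,1]$. By concavity,

$$\boldsymbol I(t\boldsymbol p^*)\ge(t+\delta(1-t))\boldsymbol p^*,\qquad 0\le t\le1.$$

Since $J_i\ge I_i$, induction in (3) gives $\boldsymbol p(n)\ge(1-\theta^n)\boldsymbol p^*$ with $\theta=1-\delta\min_i\alpha_i<1$. The negative parts of $\boldsymbol e(n)$ are therefore summable. By (b), so are the positive parts. □

### B. Divergence for All Other Windows

For a probability measure $\omega$ on $[0,\infty)$, let $\hat\omega(s)=\int e^{-st}\omega(dt)$. A *Bernstein function* is a nonnegative function on $(0,\infty)$ whose derivative is completely monotone [14]. The next lemma supplies a signal whose true value exceeds its average exactly where that average is smallest.

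*Lemma 2:* If $1/\hat\omega$ is not a Bernstein function, there are an integer $T\ge2$ and a real $T$-periodic trigonometric polynomial $v$ such that

$$\omega*v\ge0,\qquad \{t:(\omega*v)(t)=0\}=T\mathbb Z,\qquad v(0)=1. \tag{6}$$

The hypothesis holds for $\omega=\sum_kw_k\delta_k$ whenever $w$ is not a renewal window.

The proof is given in Appendix A.

*Theorem 2:* Suppose $w$ is not a renewal window, and all users apply $w$.

(a) There is a feasible static base station network in which the algorithm diverges with $\alpha_i=1$.

(b) There is a two-user network satisfying the channel assumptions of Theorem 1(b) in which the algorithm diverges for every common step size $\alpha\in(0,1]$. Its gains are periodic, and their relative variation can be made arbitrarily small.

The proof is given in Appendix B. Together with Theorem 1, it shows that a window yields convergence in all feasible static networks for all step sizes if and only if it is a renewal window.

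### C. Small Step Sizes

The network in Theorem 2(a) circulates a waveform without damping. When $\alpha<1$, each power loop is a low-pass filter, and one might expect small steps to restore convergence. We examine this for windows of length comparable to or larger than $1/\alpha$, the scaling used in [1].

Let $\omega$ be a probability density on $[0,\infty)$ with finite mean. Windows $w^{(L)}$, $L=1,2,\ldots$, *have shape* $\omega$ if $\sum_kw_k^{(L)}\delta_{k/L}\to\omega$ weakly. One such family is

$$w_k^{(L)}=\int e^{-Lt}\frac{(Lt)^k}{k!}\,\omega(t)\,dt. \tag{7}$$

*Theorem 3:* (a) If $1/\hat\omega$ is a Bernstein function, all the windows (7) are renewal windows, so Theorem 1 applies.

(b) Otherwise, for any family $w^{(L)}$ of shape $\omega$, there is a constant $\kappa_0$ with the following property. Whenever $\alpha\in(0,1]$ and $\alpha L\ge\kappa_0$, there is a feasible static base station network in which every user has step size $\alpha$, every user applies either $w^{(L)}$ or $\delta_0$, and the algorithm diverges.

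Part (a) is immediate. With $\Psi=1/\hat\omega$, the reciprocal of the generating function of (7) is $\Psi(L(1-z))$. Its $k$th coefficient is $(-L)^k\Psi^{(k)}(L)/k!$, which is nonpositive for $k\ge1$.

Part (b) is proved in Appendix C. We consider all waveforms that feedforward networks can produce from the signal $v$ of Lemma 2. They form a convex set, and we show that a smooth boundary point of this set would lead to a contradiction. Hence $v$ can be amplified without limit, which overcomes the damping and lets us close the loop.

### D. Probability One Convergence

Now let the sets $X_i$ be finite, and let user $i$ observe $\tilde J_{i,n}(x)=J_i(\boldsymbol p(n),x)+\xi_{i,n}(x)$ for each $x$. Write $E_n$ for expectation given everything that precedes the measurements of slot $n$. Assume

$$E_n\xi_{i,n}(x)=0,\qquad E_n\xi_{i,n}(x)^2\le C(1+\|\boldsymbol p(n)\|^2). \tag{8}$$

With $\mu_i(n)=1/\lfloor\kappa_i/\alpha(n)\rfloor$ and deterministic initial values, the parallel algorithm of [1] is

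$$\begin{aligned}\chi_{i,n}(x)&=(1-\mu_i(n))\chi_{i,n-1}(x)+\mu_i(n)\tilde J_{i,n}(x),\\ x_i(n)&\in\arg\min_x\chi_{i,n}(x),\\ p_i(n+1)&=(1-\alpha(n))p_i(n)+\alpha(n)\tilde J_{i,n}(x_i(n)).\end{aligned} \tag{9}$$

In [1], all $\kappa_i$ equal one constant $K_{10}$. We require $\kappa_i\ge\alpha(0)$ only so that $\mu_i$ is defined.

*Theorem 4:* Suppose the network is feasible, (8) holds, and the powers remain nonnegative. Let $\alpha(n)\in(0,1]$ be nonincreasing, with $\sum\alpha(n)=\infty$ and $\sum\alpha(n)^2<\infty$. Then, for any constants $\kappa_i\ge\alpha(0)$, $\boldsymbol p(n)\to\boldsymbol p^*$ with probability one.

The matched-filter estimator [1, (56)] satisfies (8). It is at least $-\gamma_ip_i(n)$, where $\gamma_i$ is the target of user $i$. Nonnegativity therefore holds if $\alpha(0)(1+\gamma_i)\le1$ for all $i$.

The proof is given in Appendix D. It allows several base stations to be equally good at $\boldsymbol p^*$. It also accounts for the dependence of $x_i(n)$ on the very measurement that updates the power.

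## IV. EXAMPLES

### A. Safe Windows

The exponential window $w_k=(1-\theta)\theta^k$ satisfies (4) with $a_1=\theta$. By Kaluza's theorem [15], every positive window with $w_k^2\le w_{k-1}w_{k+1}$ is a renewal window. This includes mixtures of exponential windows with finite mean, and $w_k\propto(k+1)^{-s}$ for $s>2$.

### B. Unsafe Windows

If $a_d>0$ in (4), then $w_{jd}\ge w_0a_d^j>0$ for all $j$. Thus $\delta_0$ is the only renewal window with finite support. A reporting delay gives $w_0=0$, which is also excluded. A cascade of two exponential filters with poles $\theta_1,\theta_2>0$ has $a_2=-\theta_1\theta_2<0$, although each filter alone is safe.

For a density with finite variance, $(1/\hat\omega)''(0+)$ equals the squared mean minus the variance. Bernstein functions are concave. Hence Theorem 3(b) applies to every shape whose standard deviation is smaller than its mean. In particular, it applies to the sliding average $w_k^{(L)}=1/L$, $0\le k<L$.

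## V. CONCLUSION

The exponential average in the parallel algorithm of [1] belongs to exactly the class of windows that is safe in all feasible networks at all step sizes. Several equally natural averages do not. The divergent networks are worst-case constructions. In Theorem 3(b), the network depends on $\alpha$ and $L$, and the constant $\kappa_0$ is not explicit. We have not characterized convergence in static networks for a given $\alpha<1$ when all users share one window.

## APPENDIX A
## PROOF OF LEMMA 2

Suppose no such $v$ exists. For every large integer $T$, we have $\hat\omega(2\pi i/T)\ne0$. So there is a trigonometric polynomial $h$ with $\omega*h=1-\cos(2\pi t/T)$.

Let $g$ be a real $T$-periodic trigonometric polynomial, and let $t_0$ minimize $\omega*g$. Adding a small positive multiple of $h(\cdot-t_0)$ makes this minimizer unique modulo $T$. If $g(t_0)>(\omega*g)(t_0)$, a shift and an affine rescaling would then give (6). Hence $g(t_0)\le(\omega*g)(t_0)$, and for $0<\theta\le1$,

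$$\min(\omega*g)\ge\min\big(\theta g+(1-\theta)\,\omega*g\big). \tag{10}$$

Put $B_\theta=\theta+(1-\theta)\hat\omega$. Taking $g=\cos\xi t$ gives $|\hat\omega(i\xi)|\le|B_\theta(i\xi)|$ for $\xi\in(2\pi/T)\mathbb Z$. Since $T$ is any large integer, this holds for all real $\xi$ by continuity. Therefore $|B_\theta|\ge\theta/2$ on the imaginary axis.

If $1/B_\theta$ is bounded on $\operatorname{Re}s\ge0$, the Phragmén–Lindelöf principle gives $|B_\theta|\ge\theta/2$ on the whole half-plane. Since $|B_\theta-B_{\theta'}|\le2|\theta-\theta'|$, boundedness then also holds when $|\theta'-\theta|<\theta/4$. Starting from $\theta=1$, it holds for all $\theta\in(0,1]$. Thus $W_\theta=\hat\omega/B_\theta$ is bounded and analytic on the half-plane, and continuous up to its boundary.

By (10), the Fourier multiplier $W_\theta(i\xi)$ preserves nonnegativity of $T$-periodic trigonometric polynomials. Apply it to $|\sum_jc_je^{i\xi_jt}|^2$ and evaluate at $t=0$. This gives

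$$\sum_{j,k}c_j\bar c_kW_\theta(i(\xi_j-\xi_k))\ge0,$$

first for $\xi_j\in(2\pi/T)\mathbb Z$ and then, by continuity, for all real $\xi_j$. By Bochner's theorem, $W_\theta(i\xi)$ is the transform of a probability measure. The Paley–Wiener theorem, applied to $W_\theta(s)/(1+\epsilon s)$ with $\epsilon\downarrow0$, shows that this measure lies on $[0,\infty)$ and has Laplace transform $W_\theta$.

Consequently $(1-W_\theta)/\theta=(1-\hat\omega)/B_\theta$ is a Bernstein function. As $\theta\downarrow0$, it tends to $1/\hat\omega-1$ on $(0,\infty)$. Pointwise limits of Bernstein functions are Bernstein functions [14], contradicting the hypothesis.

Finally, suppose $\omega=\sum_k w_k\delta_k$ and $1/\hat\omega$ is a Bernstein function. It grows at most linearly, so $w_0>0$. For large $s$, its derivative is $\sum_jja_je^{-js}/w_0$, with $a_j$ determined by (4). This is the Laplace transform of a positive measure, so all $a_j\ge0$ by uniqueness. □

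## APPENDIX B
## PROOF OF THEOREM 2

In all our constructions, a choice is specified by its linear form $\boldsymbol f^T\boldsymbol p$, and every noise term equals 1. We may allow a user to interfere with itself. To remove such terms, take two copies of the network and let each user hear only the other copy. This preserves solutions that are equal on the two copies, and the spectral radius of each assignment used in both copies.

The doubled network is an instance of the matched-filter model [1, (51)]. Use a common signature, unit targets and unit noise, and a separate base station for each choice, with direct gain 1 and cross gains given by $\boldsymbol f$.

*Lemma 3:* Let the choice sets be finite and the gains $M$-periodic in time, possibly constant. Suppose that (2)–(3), with the noise terms deleted, have a solution $\bar{\boldsymbol p}(n)=r^n\boldsymbol z(n)$, $n\in\mathbb Z$. Suppose $r>1$, $\boldsymbol z$ is positive and $M$-periodic, and all minimizers are unique. Then the algorithm with noise terms diverges.

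*Proof:* By periodicity, each minimizer wins by at least $mr^n$ for some $m>0$. Consider a history with $\sup_{n\le0}\|\boldsymbol p(n)/A-\bar{\boldsymbol p}(n)\|\le\delta$. Dividing powers by $A$ makes the noise terms $1/A$.

Suppose the componentwise relative error of $\boldsymbol p/A$ is at most $\epsilon$ at times $0,\ldots,n$. The averages in (2) then differ from those of $\bar{\boldsymbol p}$ by at most $C(\epsilon+\delta+1/A)r^n$. If these quantities are small, the choices agree. Since (3) has nonnegative coefficients, the relative error then increases by at most $Cr^{-n}/A$ in the next step. For small $\delta$ and large $A$, induction keeps it below $C'(\delta+1/A)<1/2$. □

To prove the theorem, restrict the function $v$ of Lemma 2 to the integers, and put $M=T$. Let $u=1+\epsilon(v-1)$, with $\epsilon>0$ so small that $0<u<2$. Then $u(0)=1$, and $w*u$ has its unique minimum modulo $M$ at $0$, with value $1-\epsilon$. Fix $\rho\in(1-\epsilon,1)$.

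(a) Take users $j\in\mathbb Z_M$ and one further user $\star$.

- User $j$ has the choices $rp_{j+1}$ and $2p_\star$.
- User $\star$ has the choices $rp_j$, $j\in\mathbb Z_M$, and $\rho p_\star$.

The choices involving $p_\star$ form an assignment of spectral radius $\rho<1$, so the network is feasible. Let

$$\bar p_j(n)=r^nu(n+j),\qquad\bar p_\star(n)=r^n.$$

At $r=1$, user $j$ strictly prefers $rp_{j+1}$, and user $\star$ strictly prefers $rp_j$ with $j\equiv-n$. These preferences persist for $r$ slightly larger than 1. They reproduce $\bar{\boldsymbol p}(n+1)$ when $\alpha=1$, so Lemma 3 applies.

(b) Take one user, to be doubled as above, with choices $\rho p$ and $c\,u(n+j)p$ for $j\in\mathbb Z_M$. Put $r=1+\alpha(c-1)$ and $\bar p(n)=r^n$. For $c>1$ close to 1, uniformly in $\alpha$, the unique minimizer is $j\equiv-n$. Its current gain is $c$, so (3) holds without noise and Lemma 3 applies. The relative variation of the gains is $O(\epsilon)$. □

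## APPENDIX C
## PROOF OF THEOREM 3(b)

Fix $T$ and $v$ from Lemma 2. Let $\mathbb T=\mathbb R/T\mathbb Z$ and $M=TL$. For a function $u$ on $\mathbb T$, write $u^L(n)=u(n/L)$. Limits in $(\alpha,L)$ are taken as $\alpha L\to\infty$.

*Step 1: Circuits.* A *form* in some $M$-periodic real sequences is a real constant plus a combination of their shifts, with nonnegative coefficients whose sum is less than 1.

A *gate* consists of finitely many forms $\ell^x$ and a window $w\in\{\delta_0,w^{(L)}\}$, such that $(w*\ell^x)(n)$ has a unique minimizer $x(n)$ for every $n$. Its output is the periodic solution of

$$u(n+1)=(1-\alpha)u(n)+\alpha\,\ell^{x(n)}(n).$$

A *circuit* is a finite list that starts with $u_0=v^L$, in which each later sequence is the output of a gate whose forms use earlier ones.

Let $\mathcal R(\alpha,L)$ be the set of all forms in the sequences of all circuits. Circuits can be concatenated, so this set is convex. It is invariant under shifts and under adding constants. Define

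$$\mathcal K=\{u\in C(\mathbb T):\operatorname{dist}_\infty(u^L,\mathcal R(\alpha,L))\to0\}.$$

Then $\mathcal K$ is closed and convex, has the same invariances, and contains $0$ and $v$. It also has the following closure property.

**(G)** Let $\ell^1,\ldots,\ell^m\in\mathcal K$ and $\pi\in\{\delta_0,\omega\}$. Suppose $(\pi*\ell^x)(t)$ has a unique minimizer $x(t)$ for almost every $t$, and put $y(t)=\ell^{x(t)}(t)$. Then $\varphi*y\in\mathcal K$ for every continuous probability density $\varphi$ on $\mathbb T$.

To prove (G), approximate the $\ell^x$ uniformly by forms, and break ties by adding small constants. By weak convergence and uniform continuity, their windowed averages approach $\pi*\ell^x$ uniformly. The selected values $y_L$ are bounded, and $y_L(\lfloor Lt\rfloor)\to y(t)$ wherever the minimizer is unique. So this convergence holds in $L^1(\mathbb T)$.

The average of the shifts of $y_L$, with weights proportional to $\varphi(k/L)$, therefore approaches $(\varphi*y)^L$ uniformly. The gate also applies a low-pass filter, which commutes with this average. It is a probability kernel with mean delay $1/\alpha=o(L)$, so it does not change the limit. This proves (G).

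For any finite measure, only countably many level sets of a function have positive mass. Hence ties can always be made null by adding arbitrarily small constants.

*Step 2: $\mathcal K$ contains a ball.* Let $e\in C(\mathbb T)$ satisfy $1/2\le e\le1$. Apply (G) with $\pi=\omega$ to the functions $e(t_j)v(\cdot-t_j)$, where the $t_j$ form a fine grid, adding tiny constants if needed.

By (6), the grid point selected at time $t$ is close to $t$, uniformly as the grid is refined. Since $v(0)=1$, the selected function $y$ is uniformly close to $e$. Taking $\varphi$ concentrated near zero gives $e\in\mathcal K$. After subtracting constants, $\mathcal K$ contains the ball of radius $1/4$ about zero.

*Step 3: $\mathcal K=C(\mathbb T)$.* Suppose not. The Minkowski functional $\Gamma$ of $\mathcal K$ is continuous, convex, and not identically zero. Mazur's theorem states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set [16]. By homogeneity, there is such a point $u$ with $\Gamma(u)=1$.

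The derivative at $u$ is a signed measure $\nu$, with $\nu(u)=1$ and $\nu\le1$ on $\mathcal K$. Since $\mathcal K$ contains all constants, $\nu(\mathbb T)=0$.

If $d\in C(\mathbb T)$ and $\nu(d)<0$, then $u+\epsilon d\in\mathcal K$ for small $\epsilon>0$. Suppose $\{\pi*d=0\}$ is null for both Lebesgue measure and $|\nu|$. Apply (G) to $u$ and $u+\epsilon d$. The selected function $u+\epsilon d\,1_{\{\pi*d<0\}}$ is bounded and continuous $|\nu|$-almost everywhere. Letting $\varphi$ concentrate at zero yields

$$\int_{\{\pi*d<0\}}d\;\mathrm d\nu\le0,\qquad\pi\in\{\delta_0,\omega\}. \tag{11}$$

First take $\pi=\delta_0$. By adding small constants, we obtain $\nu(\min(d,0))\le0$ for every continuous $d$ with $\nu(d)<0$. Approximation in $L^1(|\nu|)$ extends this to bounded Borel functions.

If the negative part of $\nu$ were not a point mass, there would be disjoint sets $E_1,E_2$ of negative measure. For large $C$, the function $d=C1_{E_2}-1_{E_1}$ would violate the last implication. Therefore

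$$\nu=\nu^+-\lambda\delta_s,\qquad \nu^+(\{s\})=0,\qquad\nu^+(\mathbb T)=\lambda>0.$$

Now take $\pi=\omega$. Choose $t_0\ne s$ in the support of $\nu^+$, and write $v_0=v(\cdot-t_0)$. Choose a closed neighborhood $U$ of $t_0$ that excludes $s$ and on which $v_0>1/2$. By (6), there is $\eta\in(0,1/8)$ such that $\omega*v_0>3\eta$ outside $U$.

Fix $C>4\|v\|_\infty$. Let $b$ be continuous, with $0\le b\le1$ and $b(s)=1$, and supported in an interval around $s$ disjoint from $U$. If the interval is short enough, then $\nu^+(b)\le\lambda/2$. Because $\omega$ is a density, we can also ensure $C\,\omega*b\le\eta$ everywhere. Put

$$d=v_0+Cb-\eta',$$

where $\eta'\in(2\eta,3\eta)$ is chosen so that ties are null. Then

$$\nu(d)\le2\lambda\|v\|_\infty-C\lambda/2<0.$$

The open set $\{\omega*d<0\}$ contains $t_0$ and lies in $U$. On $U$, we have $d>1/8$ and $\nu=\nu^+$. So the integral in (11) is positive, a contradiction.

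*Step 4: Closing the loop.* Let $v$ have degree $D$ and Fourier coefficients $\hat v_k$. A gate reproduces $v^L$ if its only form is

$$y_0(n)=\frac{v^L(n+1)-(1-\alpha)v^L(n)}{\alpha}.$$

This is a sampled trigonometric polynomial of degree $D$. For large $\alpha L$, we have $M>2D$, and its coefficients satisfy $|\hat y_k|\le2|\hat v_k|$.

By Step 3, $\mathcal K$ contains $A\sum_{1\le|k|\le D}e^{2\pi ikt/T}$ with $A=4\sum_k|\hat v_k|$. For large $\alpha L$, some $z\in\mathcal R(\alpha,L)$ therefore has normalized discrete Fourier coefficients $|\hat z_k|\ge A/2$ for $1\le|k|\le D$. The weights

$$g(m)=\frac1M\Big(1+\sum_{1\le|k|\le D}\frac{\hat y_k}{\hat z_k}e^{2\pi ikm/M}\Big),\qquad m\in\mathbb Z_M,$$

are nonnegative and sum to one. Moreover, $g*z$ equals $y_0$ up to a constant. Hence $y_0\in\mathcal R(\alpha,L)$. We obtain a circuit in which $u_0$ is also the output of a gate, fed by the circuit itself.

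Append one last gate, with output $u_J$. Its window is $w^{(L)}$, and its forms are all $M$ shifts of $v^L/2$, with tiny constants added to break ties. By (6), for large $L$ its smallest windowed value is always at most $1/8$, while its selected current value is at least $3/8$. Thus $u_J\ge3/8$.

*Step 5: The network.* Introduce users $(j,k)$ for $0\le j\le J$ and $k\in\mathbb Z_M$. User $(j,k)$ has the window of gate $j$ and the nominal power $B+u_j(n+k)$, where $B$ is large. The mean $P$ of all nominal powers is positive and independent of $n$.

Consider a form of gate $j$ with constant $c_0$ and coefficient sum $\tau<1$. Give user $(j,k)$ the corresponding combination of powers, shifted by $k$, plus $((1-\tau)B+c_0)/P$ times the mean of all powers. For large $B$, all gains of this choice are positive. Its nominal value is $B$ plus the shifted form. So the nominal powers solve the noiseless algorithm, with unique minimizers.

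Let $\star=(J,0)$. Give this user the additional choice $\rho p_\star$, where $\rho<1$ and $\rho(B+3/8)>B+1/8$. Give every other user the additional choice $2p_\star$. For large $B$, each added choice is strictly worse than the selected one. The added choices form an assignment of spectral radius $\rho$.

Finally, multiply all gains by $c>1$, with $c\rho<1$, so that the network is feasible. Under the nominal schedule of choices, the transition matrix over one period is positive. At $c=1$ its Perron root is 1, since it fixes a positive vector. For $c>1$, the root is $r^M$ with $r>1$. The root and its normalized eigenvector are continuous in $c$.

This gives a solution $r^n\boldsymbol z(n)$ of the scheduled recursion, with $\boldsymbol z$ periodic and tending to the nominal powers as $c\downarrow1$. For $c$ close to 1, all strict preferences persist. Doubling the network and applying Lemma 3 completes the proof. □

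## APPENDIX D
## PROOF OF THEOREM 4

For an integer interval $\mathcal I$, put $|\mathcal I|=\sum_{n\in\mathcal I}\alpha(n)$. Below, $o(1)$ is uniform over intervals with $|\mathcal I|\le1$, as $\min\mathcal I\to\infty$. Following [17], we use sequences $\eta_n$ with $\sum_{\mathcal I}\alpha(n)\eta_n=o(1)$, which we call *negligible*. For such a sequence and $0<c\le1$,

$$y_{n+1}\le(1-c\alpha(n))y_n+\alpha(n)\eta_n\quad\Longrightarrow\quad\limsup y_n\le0. \tag{12}$$

Indeed, summation by parts gives $y_n^+\le e^{-c|\mathcal I|}y_m^++o(1)$ for $\mathcal I=[m,n)$.

We omit the argument of the step sizes when it is $n$. Their definition gives

$$\alpha\le\kappa_i\mu_i\le2\alpha,\qquad \kappa_i\mu_i-\alpha\le2\alpha^2/\kappa_i. \tag{13}$$

*Step 1: Stability.* Let $x_i^*$ be optimal at $\boldsymbol p^*$, and let $F$ have rows $\boldsymbol f_i(x_i^*)^T$. Put $\boldsymbol\lambda^T=\boldsymbol 1^T(\mathrm{Id}-F)^{-1}\ge\boldsymbol 1^T$ and $\boldsymbol e=\boldsymbol p-\boldsymbol p^*$. Define

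$$S_i(n)=\chi_{i,n}(x_i^*)-\min_x\chi_{i,n}(x),\qquad\Delta_i(n)=\tilde J_{i,n}(x_i(n))-\tilde J_{i,n}(x_i^*).$$

As in Lemma 1, $S_i(n)\le(1-\mu_i)S_i(n-1)-\mu_i\Delta_i(n)$. Also,

$$e_i(n+1)=e_i(n)+\alpha\big[-e_i(n)+(F\boldsymbol e(n))_i+\xi_{i,n}(x_i^*)+\Delta_i(n)\big].$$

Let $V_n=\sum_i\lambda_i[e_i(n)+\kappa_iS_i(n-1)]$. By (13), the first-order terms in $\Delta_i$ cancel:

$$V_{n+1}\le V_n-\alpha\sum_i[e_i(n)+\lambda_iS_i(n-1)]+\alpha m_n+\alpha^2h_n.$$

Here $m_n=\sum_i\lambda_i\xi_{i,n}(x_i^*)$ and $h_n=2\sum_i\lambda_i|\Delta_i(n)|/\kappa_i$. With $c=1/\max_i\max(\lambda_i,\kappa_i)$, and $\boldsymbol e^-$ denoting the negative part, we get

$$V_{n+1}\le(1-c\alpha)V_n+\alpha\big(\|\boldsymbol e^-(n)\|_1+m_n+\alpha h_n\big). \tag{14}$$

Put $Z_n=(V_n-\|\boldsymbol p^*\|_1/c)^+$. Nonnegativity of the powers gives $\|\boldsymbol e^-\|_1\le\|\boldsymbol p^*\|_1$ and $\|\boldsymbol p(n)\|\le C(1+Z_n)$. By (14), $Z_{n+1}^2\le(Z_n+\alpha m_n+\alpha^2h_n)^2$. By (8),

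$$E_n[1+Z_{n+1}^2]\le(1+C\alpha^2)(1+Z_n^2).$$

The supermartingale convergence theorem shows that $\boldsymbol p(n)$ is bounded almost surely, and taking expectations bounds it in $L^2$.

The noises now have uniformly bounded second moments. For any martingale differences $\eta_n$ with this property, $\sum\alpha(n)\eta_n$ and $\sum\mu_i(n)\eta_n$ converge almost surely. Also $\sum\alpha(n)^2h_n<\infty$ almost surely. Subtracting the partial sums of $\sum\mu_i(n)\xi_{i,n}(x)$ from $\chi_{i,n}(x)$ leaves a running convex average of a bounded sequence. So the $\chi_{i,n}$ are bounded almost surely. From here on, constants may depend on the sample path.

*Step 2: The selected noise is negligible.* Fix a user and drop its index. The sequence $\xi_n(x(n-1))$ is a martingale difference, so it is negligible. It remains to control the times at which the choice changes.

For a pair $x\ne x'$, put

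$$D_n=\chi_n(x)-\chi_n(x'),\qquad\zeta_n=\xi_n(x)-\xi_n(x').$$

A switch from $x$ to $x'$ requires $D_{n-1}\le0\le D_n$. Call such an $n$ a *crossing*. It suffices to show that $|\zeta_n|$, restricted to crossings, is negligible.

Write $D_n-D_{n-1}=\mu_n(b_n+\zeta_n)$, where $\mu_n=\mu_i(n)$ and

$$b_n=J(\boldsymbol p(n),x)-J(\boldsymbol p(n),x')-D_{n-1}.$$

The $b_n$ are bounded, and $D_n-D_{n-1}\to0$. Moreover,

$$|b_{n+1}-b_n|\le C\alpha(n)\big(1+\max_{i,x}|\xi_{i,n}(x)|\big).$$

Subtracting conditional means from the last maximum shows that $b$ varies by at most $C|\mathcal I|+o(1)$ on $\mathcal I$. In the same way, for each positive integer $R$,

$$\sum_{\mathcal I}\alpha(n)|\zeta_n|1_{\{|\zeta_n|>R\}}\le C/R+o(1). \tag{15}$$

Let $\iota_n$ indicate a crossing with $|\zeta_n|\le R$, and fix $0<\epsilon\le1/2$. Every sufficiently late interval with $|\mathcal I|\le1$ splits into a bounded number of intervals on which $b$ varies by at most $\epsilon$. On each piece $\mathcal I'$, one of two cases holds.

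*Case 1: $b$ has constant sign and $|b|\ge\epsilon$.* For crossings $n<n'$ in $\mathcal I'$, both $D_n$ and $D_{n'}$ are $o(1)$, whereas

$$|D_{n'}-D_n|\ge\epsilon\sum_{n<k\le n'}\mu_k-o(1).$$

Hence $\sum_{\mathcal I'}\mu_n\iota_n|\zeta_n|=o(1)$.

*Case 2: $|b|\le2\epsilon$.* Let $\psi_n(y)=(y^2+\mu_n^2)^{1/2}$. If $\iota_n=1$, the segment from $D_{n-1}$ to $D_n$ lies in $|y|\le(R+1)\mu_n$. There $\psi_n''\ge2c_R/\mu_n$, with $c_R>0$ depending only on $R$. By convexity,

$$\psi_n(D_n)-\psi_n(D_{n-1})\ge\psi_n'(D_{n-1})\mu_n(b_n+\zeta_n)+c_R\mu_n\iota_n(b_n+\zeta_n)^2.$$

Sum over $\mathcal I'=[n_0,n_1]$. Since $\mu_n$ is nonincreasing, the left side sums to at most

$$|D_{n_1}-D_{n_0-1}|+\mu_{n_0}\le2\epsilon\sum_{\mathcal I'}\mu_n+o(1).$$

Since $|\psi_n'|\le1$ and $\psi_n'(D_{n-1})\zeta_n$ is a martingale difference, the first term on the right sums to at least $-2\epsilon\sum_{\mathcal I'}\mu_n-o(1)$. Thus

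$$c_R\sum_{\mathcal I'}\mu_n\iota_n(b_n+\zeta_n)^2\le4\epsilon\sum_{\mathcal I'}\mu_n+o(1).$$

Using $|\zeta_n|\le2\epsilon+\sqrt\epsilon+(b_n+\zeta_n)^2/\sqrt\epsilon$, we obtain

$$\sum_{\mathcal I'}\mu_n\iota_n|\zeta_n|\le C_R\sqrt\epsilon\sum_{\mathcal I'}\mu_n+o(1).$$

Combine the two cases with (13) and (15). The sum of $\alpha(n)|\zeta_n|$ over the crossings in $\mathcal I$ is at most $C/R+C_R'\sqrt\epsilon+o(1)$. Letting $\epsilon\downarrow0$ and then $R\to\infty$ proves that $\xi_{i,n}(x_i(n))$ is negligible.

*Step 3: Convergence.* Let $\underline{\boldsymbol p}$ be the componentwise lower limit of $\boldsymbol p(n)$. By monotonicity and continuity,

$$J_i(\boldsymbol p(n),x_i(n))\ge I_i(\underline{\boldsymbol p})-o(1).$$

Apply (12) to $I_i(\underline{\boldsymbol p})-p_i(n)$, using Step 2. This gives $\underline{\boldsymbol p}\ge\boldsymbol I(\underline{\boldsymbol p})$, and hence $\underline{\boldsymbol p}\ge\boldsymbol p^*$.

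Thus $\boldsymbol e^-(n)\to\boldsymbol 0$, and (12) applied to (14) gives $\limsup V_n\le0$. Since $S_i\ge0$ and $\lambda_i>0$, it follows that $\boldsymbol e(n)\to\boldsymbol 0$. □
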